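\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\sm}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tP}{\widetilde P}
\newcommand{\tQ}{\widetilde Q}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

\title{Attractivity with Summable Boundary Data Has No Algebraic Test\\
for Fornasini--Marchesini Systems in Five Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

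\begin{document}
\maketitle

\begin{abstract}
For linear Fornasini--Marchesini recurrences with bounded boundary data,
Bourget and McMillen proved that Pringsheim attractivity implies Lyapunov
stability and is decided by a spectral test. We ask what remains true for
$\ell^p$ data, with solutions still measured in the supremum norm. In two or
more directions, the implication holds for all systems precisely when $p=1$
or $p=\infty$. At $p=1$, however, no spectral or algebraic test exists. We
construct a line of systems in five directions, defined over the rationals
and with last coefficient matrix zero, whose members have identical spectra
and which is attractive exactly at the parameter value $\pi$. With more
directions, $\pi$ can be replaced by any quotient of real Kontsevich--Zagier
periods, and an algorithm for attractivity with summable data would decide
equality of periods. For at least five directions and sufficiently many
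states, the systems that are attractive for summable data do not form a
subanalytic set. The proof expresses the word sums of the system through
truncated singular integrals.
\end{abstract}

\section{Introduction}
Stability criteria for linear difference equations with constant coefficients
are usually algebraic: they amount to finitely many polynomial equations and
inequalities in the matrix entries. For the multidimensional systems of
Fornasini and Marchesini (FM) \cite{FM}, each choice of boundary space and
mode of convergence calls for its own criterion, and one may ask whether all
these criteria are of this kind.

Bourget and McMillen \cite{BM} considered bounded data and Pringsheim
convergence, in which every index tends to infinity. They proved, for any
number of directions, that attractivity implies Lyapunov stability. Together
with \cite{BMspectral}, this gives a spectral test for attractivity. In two
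directions they later treated data vanishing at infinity \cite{BMboundary},
and they found an algebraic criterion for Lyapunov stability of $2\times2$
systems \cite{BMwiener}.

A natural way to strengthen \cite{BM} is to test attractivity on a smaller
space, such as $\ell^p$. We show that the implication from attractivity to
stability survives for exactly one finite exponent, $p=1$. Our main result
shows that the test does not survive with it. For example, there are rational
matrices $B_k,C_k$ such that, for real $\lambda$, the FM system with
coefficients $B_1+\lambda C_1,\ldots,B_4+\lambda C_4,0$ satisfies
\begin{equation}\label{eq:aim}
\text{attractivity for summable data}
\quad\Longleftrightarrow\quad \lambda=\pi .
\end{equation}
The spectrum of $\sum_kz_k(B_k+\lambda C_k)$ is independent of $\lambda$ for
every $z$. Without the fifth direction, the same condition $\lambda=\pi$
decides whether all impulse responses are bounded. More generally, we encode
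in this way the vanishing of any absolutely convergent integral of a rational
function. It follows that neither an algebraic nor an analytic criterion
exists, and that deciding attractivity for summable data is at least as hard
as the equality problem for periods \cite[Problem~1]{KZ}.

Algebraic and analytic unsolvability of a stability problem were first
established by Arnol'd \cite{Arnold} and Il'yashenko \cite{Ilyashenko}, for
equilibria of \emph{nonlinear} differential equations. Periods are also known
to govern decision problems for one-dimensional recurrences with
\emph{polynomial} coefficients \cite{Kenison}. Our systems are linear and have
constant coefficients, and we know of no earlier transcendental stability
condition for FM systems. The underlying mechanism is the classical mean-zero
condition of Calder\'on and Zygmund \cite{CZ}. The work lies in realizing an
arbitrary integrable rational kernel, poles included, by a recurrence, and in
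bounding its response uniformly over the whole orthant.

\section{Model and preliminaries}\label{sec:prelim}

We use the notation of \cite{BM}. Thus $\N=\{1,2,\ldots\}$,
$\N_0=\N\cup\{0\}$, the $e_k$ are the coordinate vectors,
$\one=(1,\ldots,1)$, and $\abs\alpha=\sum_k\alpha_k$. Vectors carry the
Euclidean norm and matrices the operator norm. For
$A_1,\ldots,A_m\in M_n(\C)$, the system $\sm(A_1,\ldots,A_m)$ is
\begin{equation}\label{eq:FM}
 x_\alpha=\sum_{k=1}^mA_kx_{\alpha-e_k},\qquad\alpha\in\N^m,
\end{equation}
with $x=\xi$ on the set $\mathcal H_m$ of points of $\N_0^m$ having exactly
one zero coordinate. We write $A(z)=\sum_kz_kA_k$.

\begin{defn}
Let $1\le p\le\infty$ and $X_m^p=\ell^p(\mathcal H_m;\C^n)$. The system is
\emph{$p$-stable} if $\sup_\alpha\norm{x_\alpha}\le C\norm\xi_p$ for some $C$
and all $\xi\in X^p_m$. It is \emph{$p$-attractive} if each $\xi\in X_m^p$
gives $x_\alpha\to0$ as $\min_k\alpha_k\to\infty$.
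\end{defn}

For $p=\infty$ these are the notions of Lyapunov stability and attractivity
in \cite{BM}.

The word sum $W_\beta$ is the coefficient of $z^\beta$ in $(I-A(z))^{-1}$.
Equivalently, it adds up the products in which each $A_k$ occurs $\beta_k$
times. It is zero for $\beta\notin\N_0^m$. By \cite{BM},
\begin{equation}\label{eq:representation}
 x_\alpha=\sum_{k=1}^m\sum_{\beta\in R_k(\alpha)}
 W_\beta A_k\xi_{\alpha-\beta-e_k},\qquad
 R_k(\alpha)=\{\beta\in\N_0^m:\beta\le\alpha-\one,\ \beta_k=\alpha_k-1\}.
\end{equation}
No boundary point occurs twice in this sum. The result whose limits we study
is the following.

\begin{theo}[Bounded data \cite{BM}]\label{thm:BM}
Every $\infty$-attractive system is $\infty$-stable. A system is
$\infty$-attractive if and only if $\rho(A(z))<1$ on the unit torus $\T^m$.
\end{theo}

By the Tarski--Seidenberg theorem, the $\infty$-attractive systems therefore
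form a semialgebraic set for each $m$ and $n$.

A \emph{real period} \cite{KZ} is the value of an absolutely convergent
integral of a rational function over a semialgebraic set, both defined over
$\Q$. Examples are $\pi$, $\log2$ and $\zeta(3)$. We need two published
results from real algebraic geometry.

\begin{theo}[Periods as volumes {\cite[Theorem~1.1]{ViuSos}}]\label{thm:VS}
Up to sign, each nonzero real period is the volume of a compact semialgebraic
set defined over the real algebraic numbers.
\end{theo}

Moreover, an integral representing any real period can be converted
algorithmically into a difference of two such volumes
\cite[Corollary~2.19]{ViuSos}.

\begin{theo}[Resolution of singularities \cite{Hironaka}]\label{thm:Hironaka}
Let $R$ be a nonzero real polynomial on $\R^d$. There are a real-analytic
manifold $Y$ and a proper analytic map $\varphi:Y\to\R^d$, which is a
diffeomorphism over $\{R\ne0\}$, with the following property. In suitable
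coordinates centered at any point of $Y$, both $R\circ\varphi$ and
$\det\varphi'$ are monomials times nonvanishing analytic functions.
\end{theo}

\section{Attractivity and bounded word sums}\label{sec:words}

We first determine what $p$-attractivity says about the size of solutions.
The Baire step below is that of \cite[Lemma~3]{BM}. The slabs near the faces
need a different argument, since lower-dimensional subsystems need not be
attractive when $p<\infty$.

\begin{theo}\label{thm:growth}
Let $1\le p<\infty$. If $\sm(A_1,\ldots,A_m)$ is $p$-attractive, then there is
a constant $C$ such that
\begin{equation}\label{eq:growth}
 \norm{x_\alpha}\le C\abs\alpha^{1-1/p}\norm\xi_p
 \qquad(\alpha\in\N^m,\ \xi\in X_m^p).
\end{equation}
In particular, $1$-attractivity implies $1$-stability.
\end{theo}

\begin{proof}
Let $T_\alpha\xi=x_\alpha$. The closed sets
$\{\xi:\norm{T_\alpha\xi}\le1\text{ whenever }\min_k\alpha_k\ge N\}$,
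$N\in\N$, cover $X_m^p$. By Baire's theorem one of them contains a ball.
Taking differences, we find $N$ and $C_0$ with $\norm{T_\alpha}\le C_0$
whenever $\min_k\alpha_k\ge N$.

Let $p'$ be the conjugate exponent. Duality, applied to each matrix entry in
\eqref{eq:representation}, bounds the $\ell^{p'}$ norm of
$(W_\beta A_k)_{\beta\in R_k(\alpha)}$ by $n^2\norm{T_\alpha}$. Fix
$\alpha_k=s+1\ge N$ and let the other coordinates tend to infinity. This gives
\begin{equation}\label{eq:slice}
 \bigl\lVert(W_\beta A_k)_{\beta:\,\beta_k=s}\bigr\rVert_{p'}\le n^2C_0
 \qquad(s\ge N-1).
\end{equation}
Put $g_k(\beta)=\norm{W_\beta A_k}$ if $\beta_k\ge N-1$, and $g_k(\beta)=0$
otherwise. By \eqref{eq:slice}, the $\ell^{p'}$ norm of $g_k$ on
$\{\abs\beta\le L\}$ is at most $n^2C_0(L+1)^{1/p'}$.

Let $B=\{0,\ldots,N-1\}^m$ and $\beta\in\N_0^m\setminus B$. The set
$J=\{k:\beta_k\ge N\}$ is nonempty. Split each word contributing to $W_\beta$
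at its rightmost letter with index in $J$. Then
\[
 W_\beta=\sum_{k\in J}\sum_\gamma W_{\beta-\gamma-e_k}A_kW_\gamma ,
\]
where $\gamma$ runs over the multi-indices $0\le\gamma\le\beta$ that vanish on
$J$. These lie in $B$, and $(\beta-\gamma-e_k)_k\ge N-1$ for $k\in J$. Hence
\[
 \norm{W_\beta}\le\Bigl(\max_{\gamma\in B}\norm{W_\gamma}\Bigr)
 \sum_{k=1}^m\sum_{\gamma\in B}g_k(\beta-\gamma-e_k).
\]
The $\ell^{p'}$ norm of $(W_\beta)_{\abs\beta\le L}$ is therefore
$O(L^{1/p'})$. H\"older's inequality in \eqref{eq:representation}, with
$L=\abs\alpha$, proves \eqref{eq:growth}.
\end{proof}

The next lemma uses Pringsheim convergence to turn a question about
boundedness into one about attractivity.

\begin{lem}[An idle direction]\label{lem:idle}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\sup_\beta\norm{W_\beta}<\infty$;
\item[(ii)] $\sm(A_1,\ldots,A_m)$ is $1$-stable;
\item[(iii)] every datum supported at one point gives a bounded solution
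of \eqref{eq:FM};
\item[(iv)] $\sm(A_1,\ldots,A_m,0)$ is $1$-attractive.
\end{enumerate}
\end{lem}

\begin{proof}
Formula \eqref{eq:representation} gives (i)$\Rightarrow$(ii), and
(ii)$\Rightarrow$(iii) is immediate. The datum equal to $v$ at $\one-e_k$ and
zero elsewhere has the solution $x_{\beta+\one}=W_\beta A_kv$. Since
$W_\beta=\sum_kW_{\beta-e_k}A_k$ for $\beta\ne0$, (iii) implies (i).

In $\sm(A_1,\ldots,A_m,0)$ the layers $\alpha_{m+1}=s$ do not interact. On
layer $s$ the solution is that of \eqref{eq:FM} with datum
$\xi^{(s)}=(\xi_{(\beta,s)})_{\beta\in\mathcal H_m}$. If $\xi$ is summable,
then $\norm{\xi^{(s)}}_1\to0$, so (ii) implies (iv). Conversely, (iv) and
Theorem~\ref{thm:growth} make the enlarged system $1$-stable, and restriction
to one layer gives (ii).
\end{proof}

\section{Rational integrals and their realization}\label{sec:integrals}

\begin{defn}
A pair $(P,Q)$ of real polynomials in $y=(y_1,\ldots,y_l)$ is
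\emph{admissible} if both are even in each variable, $Q\ge0$,
$Q\not\equiv0$, the absolute values of the coefficients of $Q$ have sum at
most $1$, and $P/Q\in L^1(\R^l)$.
\end{defn}

The denominator is allowed to vanish. Apart from integrability, the
conditions are normalizations. Indeed, let integrable real rational functions
$f_i$ have a common denominator $Q_0$. With $\sigma$ running over the $2^l$
changes of sign of the coordinates, and $\varepsilon>0$ small and rational,
put
\begin{equation}\label{eq:normalize}
 Q(y)=\varepsilon\prod_\sigma Q_0(\sigma y)^2,\qquad
 P_i(y)=2^{-l}Q(y)\sum_\sigma f_i(\sigma y).
\end{equation}
Then each $(P_i,Q)$ is admissible and $\int P_i/Q=\int f_i$.

Fix an admissible pair with $\deg P,\deg Q\le\Delta$. We attach to it a
homogeneous kernel on $\R^d$, where $d=l+1$. Take the weights $a_1=a_d=1$ and
$a_k=2$ for $1<k<d$. Their sum is $\nu=2l$. Put $D=\nu+2\Delta$ and
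$y(u)=(u_k/u_d^{a_k})_{k\le l}$, and define
\[
 \tP(u)=u_d^{D-\nu}P(y(u)),\qquad \tQ(u)=u_d^DQ(y(u)),\qquad K=\tP/\tQ .
\]
Both $\tP$ and $\tQ$ are polynomials in $u_1^2,\ldots,u_d^2$, of degree at
most $D$ in each $u_k$, and $\tQ\ge0$. The shells
\[
 E_j=\{u\in\R^d:2^{-j-1}<\max_k\abs{u_k}^{1/a_k}\le2^{-j}\},\qquad j\in\Z,
\]
partition $\R^d\setminus\{0\}$. The dilation
\begin{equation}\label{eq:dilation}
 u_k=2^{-ja_k}v_k\qquad(1\le k\le d)
\end{equation}
maps $v\in E_0$ to $u\in E_j$. It satisfies $\tQ(u)=2^{-jD}\tQ(v)$ and
$K(u)=2^{j\nu}K(v)$, so it preserves $K\,du$. In the coordinates $(y,u_d)$ we
have $K\,du=(P/Q)(y)\,dy\,du_d/\abs{u_d}$, because $\nu$ is even. For fixed
$y$, a shell confines $\abs{u_d}$ to an interval whose endpoints have ratio
$2$. Consequently, for every $j$,
\begin{equation}\label{eq:mean}
 \int_{E_j}\abs K\,du=2\log2\int_{\R^l}\frac{\abs P}{Q}\,dy<\infty,\qquad
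 \int_{E_j}K\,du=\mu:=2\log2\int_{\R^l}\frac PQ\,dy .
\end{equation}

The first lemma controls the poles. It uses a standard monomial argument
(compare \cite[Proposition~2.16]{ViuSos}).

\begin{lem}[Improved integrability]\label{lem:eta}
There is $\eta\in(0,1)$ with $\int_{E_0}\abs K\,\tQ^{-\eta}\,du<\infty$.
\end{lem}

\begin{proof}
We may assume $P\ne0$. Apply Theorem~\ref{thm:Hironaka} to $R=\tP\tQ$, and
take coordinates $s$ centered at a point of the compact set
$\varphi^{-1}(\overline{E_0})$. By unique factorization of convergent power
series, $\tP\circ\varphi$ and $\tQ\circ\varphi$ are also monomials times
nonvanishing functions. Thus $\abs{K\circ\varphi}\,\abs{\det\varphi'}$ is
comparable near $s=0$ to $\prod_k\abs{s_k}^{\gamma_k}$, with
$\gamma_k\in\Z$. By \eqref{eq:mean}, $K$ is locally integrable away from the
origin, so all $\gamma_k\ge0$ and this function is bounded. Also,
$(\tQ\circ\varphi)^{-\eta}$ is integrable near $s=0$ for all small $\eta$.
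Finitely many such neighborhoods cover $\varphi^{-1}(\overline{E_0})$, and a
change of variables completes the proof.
\end{proof}

We pass from $\R^d$ to the torus by $\theta_k=2\arctan u_k$. Put
\[
 w(u)=\prod_{k=1}^d(1+u_k^2)^{-1},\qquad q=w^D\tQ,\qquad
 \chi_t=1-(1-q)^t\quad(t\in\N).
\]
Then $d\theta=2^dw\,du$. Each monomial of $\tQ$, multiplied by $w^D$, has
values in $[0,1]$. Admissibility therefore gives $0\le q\le1$ and
$0\le\chi_t\le1$. For $\kappa\in\Z^d$ define
\[
 I_t(\kappa)=\int_{\R^d}K\,\chi_t\,e^{-i\kappa\cdot\theta}\,w\,du,\qquad
 \Lambda_j=\Lambda_j(\kappa)=\max_k2^{-ja_k}\abs{\kappa_k}.
\]
This is a truncated singular integral with mixed homogeneity \cite{CZ,FR}.
We estimate it shell by shell, following the Fourier-transform method for
rough kernels in \cite{DR}.

\begin{lem}[Uniform logarithmic estimate]\label{lem:log}
Uniformly in $t\in\N$ and $\kappa\in\Z^d$,
\begin{equation}\label{eq:log}
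 I_t(\kappa)=\mu\cdot\#\{j\ge0:\ 2^{jD}\le t,\ \Lambda_j(\kappa)\le1\}+O(1).
\end{equation}
\end{lem}

\begin{proof}
All constants are independent of $t$, $\kappa$ and $j$. If $j<0$, each
$u\in E_j$ has a coordinate of modulus at least $2^{\abs j-1}$, so
$w\le4^{1-\abs j}$ there. By \eqref{eq:mean}, these shells contribute $O(1)$
in total.

Let $j\ge0$. On $E_j$ we have $2^{-d}\le w\le1$ and $w=1+O(4^{-j})$. With $v$
as in \eqref{eq:dilation}, $q(u)$ is thus comparable to $2^{-jD}\tQ(v)$. If
$2^{jD}>t$, then $\chi_t\le tq\le Ct2^{-jD}$, so these shells also contribute
$O(1)$ in total. If $2^{jD}\le t$, we use
\[
 1-\chi_t\le e^{-tq}\le(tq)^{-\eta}\le C(2^{jD}/t)^\eta\,\tQ(v)^{-\eta}.
\]
By Lemma~\ref{lem:eta}, replacing $\chi_t$ by $1$ on such a shell costs
$O((2^{jD}/t)^\eta)$. Summing this geometric series gives
\begin{equation}\label{eq:shellsum}
 I_t(\kappa)=\sum_{j\ge0,\ 2^{jD}\le t}J_j+O(1),\qquad
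 J_j=\int_{E_j}Ke^{-i\kappa\cdot\theta}w\,du .
\end{equation}

Suppose first that $\Lambda_j\le1$. On $E_j$ we have
$\abs{\theta_k}\le2^{1-ja_k}$, hence
$\abs{\kappa\cdot\theta}\le2d\Lambda_j$. By \eqref{eq:mean},
\begin{equation}\label{eq:low}
 J_j=\mu+O(\Lambda_j+4^{-j}).
\end{equation}

Suppose next that $\Lambda_j>1$. Put $\tau=\Lambda_j^{-1/2}$ and
$G=\{u\in E_j:\tQ(v)\ge\tau\}$. By Lemma~\ref{lem:eta}, the set
$E_j\setminus G$ contributes $O(\tau^\eta)$ to $J_j$. On $G$ we have
$\abs K\le C2^{j\nu}/\tau$. Choose $k$ with
$\Lambda_j=2^{-ja_k}\abs{\kappa_k}$, and fix all coordinates except $u_k$.
The corresponding section of $G$ is cut out of at most two intervals by one
polynomial inequality of degree at most $D$. On this section, $K$ is a real
rational function of degree at most $D$ without poles. The section thus
splits into a bounded number of intervals on each of which $K$ is monotone,
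in $u_k$ and hence in $\theta_k$. On each interval, integration by parts
gives
\[
 \Bigl\lvert\int Ke^{-i\kappa_k\theta_k}\,d\theta_k\Bigr\rvert
 \le\frac{4\sup_G\abs K}{\abs{\kappa_k}}
 \le\frac{C2^{j\nu}}{\tau\abs{\kappa_k}} .
\]
The other angles range over a set of measure $O(2^{-j(\nu-a_k)})$. Hence $G$
contributes $O(1/(\tau\Lambda_j))$, and
\begin{equation}\label{eq:high}
 J_j=O(\Lambda_j^{-\eta/2}).
\end{equation}

Since $\Lambda_{j+1}\le\Lambda_j/2$, the error terms in \eqref{eq:low} and
\eqref{eq:high} have bounded sums over their respective ranges of $j$.
Substitution in \eqref{eq:shellsum} proves \eqref{eq:log}.
\end{proof}

The integrals $I_t(\kappa)$ will appear in a recurrence of high order. We
reduce it to the form \eqref{eq:FM} by the usual device of storing delayed
states, and check that the new states cause no additional growth.

\begin{lem}[Reduction to first order]\label{lem:linear}
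Let $\Gamma=\{0,\ldots,L\}^m$, and let
$\Phi(z)=\sum_{\gamma\in\Gamma\setminus\{0\}}\Phi_\gamma z^\gamma$ with
$\Phi_\gamma\in M_2(\R)$. There are matrices $A_1,\ldots,A_m$ of size
$2(L+1)^m$, whose entries are affine functions with integer coefficients of
the entries of the $\Phi_\gamma$, such that
\[
 \det(I-A(z))=\det(I-\Phi(z)),\qquad
 (I-A(z))^{-1}=U_0+U_1(I-\Phi(z))^{-1}U_2
\]
for some polynomial matrices $U_0,U_1,U_2$. Moreover, $(I-\Phi(z))^{-1}$ is a
diagonal block of $(I-A(z))^{-1}$.
\end{lem}

\begin{proof}
For $\gamma\ne0$, let $k(\gamma)$ be the first index with
$\gamma_{k(\gamma)}>0$, and put $\gamma'=\gamma-e_{k(\gamma)}$. Let $A(z)$ act
on $h=(h_\gamma)_{\gamma\in\Gamma}$, $h_\gamma\in\C^2$, by
\[
 (A(z)h)_\gamma=z_{k(\gamma)}h_{\gamma'}\quad(\gamma\ne0),\qquad
 (A(z)h)_0=\sum_{\gamma\ne0}z_{k(\gamma)}\Phi_\gamma h_{\gamma'} .
\]
This is linear in $z$. Separating $h_0$ from the other components, write
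$A(z)$ in blocks $M_{ij}$, $i,j\in\{0,1\}$. The block $M_{11}$ raises
$\abs\gamma$ by one, so it is nilpotent. Hence $I-M_{11}$ has determinant $1$
and a polynomial inverse. Induction on $\abs\gamma$ gives
$(I-M_{11})^{-1}M_{10}h_0=(z^\gamma h_0)_{\gamma\ne0}$. The Schur complement
of $I-M_{11}$ in $I-A(z)$ is therefore
\[
 I-M_{00}-M_{01}(I-M_{11})^{-1}M_{10}=I-\Phi(z).
\]
The block formulas for the determinant and the inverse give all the
assertions.
\end{proof}

Finally, we show that admissible pairs account for all real periods, up to a
power of $\pi$.

\begin{lem}[Removing the domain of integration]\label{lem:periods}
For any real periods $\varpi_0,\varpi_1$, there are integers $l,r$ and
polynomials $P_0,P_1,Q\in\Q[y_1,\ldots,y_l]$ such that both pairs $(P_i,Q)$
are admissible and $\int_{\R^l}P_i/Q=\pi^r\varpi_i$. They can be computed
from presentations of the $\varpi_i$ as signed volumes of compact
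semialgebraic sets.
\end{lem}

\begin{proof}
By Theorem~\ref{thm:VS}, $\varpi_i=\epsilon_i\vol(S_i)$ with
$\epsilon_i=\pm1$, where $S_i$ may be taken empty if $\varpi_i=0$. Quantifier
elimination lets us describe $S_i$ by polynomials over $\Q$. After taking
products with unit cubes, both sets lie in the same cube $(-M,M)^b$, with
$M\in\N$.

The function $\psi(v)=2Mv/(1+v^2)$ maps $(-1,1)$ increasingly onto $(-M,M)$,
and $\psi'\in L^1(\R)$. Substituting it in each coordinate gives
$\vol(S_i)=\int_{S_i'}g$. Here $S_i'\subset(-1,1)^b$ is semialgebraic over
$\Q$, and $g(v)=\prod_j\psi'(v_j)$ is integrable on all of $\R^b$.

Choose nonzero $h_1,\ldots,h_r\in\Q[v]$ whose signs determine membership in
both sets $S_i'$. Off the null set $\{h_1\cdots h_r=0\}$, the indicator
function of $S_i'$ equals
\[
 \sum_{\sigma\in\Sigma_i}\ \prod_{j=1}^r\frac{1+\sigma_j\sgn h_j(v)}2
\]
for some $\Sigma_i\subset\{-1,1\}^r$. For $(v,s)\in\R^b\times\R^r$, define
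\[
 f_i(v,s)=\epsilon_i\,g(v)\sum_{\sigma\in\Sigma_i}\ \prod_{j=1}^r
 \frac12\left(\frac1{1+s_j^2}+\frac{\sigma_jh_j(v)}{h_j(v)^2+s_j^2}\right).
\]
When $h_j(v)\ne0$, the $j$th factor has $L^1(ds_j)$ norm at most $\pi$ and
integral $\pi(1+\sigma_j\sgn h_j(v))/2$. By the theorems of Tonelli and
Fubini, $f_i$ is integrable with integral $\pi^r\varpi_i$. Now apply
\eqref{eq:normalize} with $l=b+r$. Each step after the choice of the $S_i$ is
effective.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theo}\label{thm:main}
Fix $l,\Delta\in\N$ and put $m=l+2$. There are an integer $n$ and an explicit
rule that assigns matrices $A_1,\ldots,A_m\in M_n(\R)$ to each admissible
pair $(P,Q)$ in $l$ variables of degree at most $\Delta$, with the following
properties.
\begin{enumerate}
\item[(a)] The entries of the $A_k$ are affine functions, defined over $\Q$,
of the coefficients of $P$ and $Q$.
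\item[(b)] For every $z\in\C^m$, the characteristic polynomial of $A(z)$ is
independent of $P$.
\item[(c)] Both $1$-stability of $\sm(A_1,\ldots,A_m)$ and $1$-attractivity
of $\sm(A_1,\ldots,A_m,0)$ are equivalent to
\begin{equation}\label{eq:vanish}
 \int_{\R^l}\frac{P(y)}{Q(y)}\,dy=0 .
\end{equation}
If \eqref{eq:vanish} fails, then $\max_{\abs\beta\le t}\norm{W_\beta}$ has
exact order $\log t$ as $t\to\infty$.
\end{enumerate}
\end{theo}

\begin{proof}
We keep the notation of Section~\ref{sec:integrals}, so that $m=d+1$. Let $R$
be either $P$ or $Q$, write $\widetilde R=\sum_\gamma c_\gamma u^{2\gamma}$,
and define the polynomial
\[
 R^\sharp(z_1,\ldots,z_d)=4^{-dD}\sum_\gamma(-1)^{\abs\gamma}c_\gamma
 \prod_{k=1}^d(z_k-1)^{2\gamma_k}(z_k+1)^{2(D-\gamma_k)} .
\]
Put $Z=(z_1\cdots z_d)^D$ and
\begin{equation}\label{eq:Phi}
 \Phi(z)=z_m\begin{pmatrix}Z&P^\sharp\\0&Z-Q^\sharp\end{pmatrix}.
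\end{equation}
Let $A_1,\ldots,A_m$ be given by Lemma~\ref{lem:linear} with $L=2D$.
Property (a) holds by construction. Furthermore,
\begin{equation}\label{eq:det}
 \det(I-A(z))=(1-z_mZ)\bigl(1-z_m(Z-Q^\sharp)\bigr)
\end{equation}
does not involve $P$. Since $A(sz)=sA(z)$, this proves (b).

For $z_k=e^{i\theta_k}$ and $u_k=\tan(\theta_k/2)$ we have
\[
 -\frac{(z_k-1)^2}{4z_k}=\frac{u_k^2}{1+u_k^2},\qquad
 \frac{(z_k+1)^2}{4z_k}=\frac1{1+u_k^2}.
\]
Hence $P^\sharp=Zw^D\tP$ and $Q^\sharp=Zq$ on $\T^d$. Summing a geometric
progression, we obtain, almost everywhere on $\T^d$,
\begin{equation}\label{eq:power}
 \Phi^t=z_m^tZ^t\begin{pmatrix}1&K\chi_t\\0&(1-q)^t\end{pmatrix}.
\end{equation}
The terms of $(I-\Phi)^{-1}=\sum_{t\ge0}\Phi^t$ have distinct degrees in
$z_m$, so its Taylor coefficients are the Fourier coefficients of the
matrices \eqref{eq:power}. Those of the diagonal entries have modulus at most
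$1$, because $0\le q\le1$. In the upper right entry, the coefficient of
$z_m^tZ^tz_1^{\kappa_1}\cdots z_d^{\kappa_d}$ is
\[
 (2\pi)^{-d}\int_{(-\pi,\pi)^d}K\chi_te^{-i\kappa\cdot\theta}\,d\theta
 =\pi^{-d}I_t(\kappa).
\]
By Lemma~\ref{lem:log}, all coefficients of $\Phi^t$ are therefore
$O(1+\abs\mu\log t)$. Multiplication by the fixed polynomial matrices of
Lemma~\ref{lem:linear} preserves such a bound. Thus
\begin{equation}\label{eq:upper}
 \max_{\abs\beta\le t}\norm{W_\beta}\le C(1+\abs\mu\log t)\qquad(t\ge1).
\end{equation}
On the other hand, $(I-\Phi)^{-1}$ is a block of $(I-A(z))^{-1}$. For
$\beta=t(D,\ldots,D,1)$, one entry of $W_\beta$ therefore equals
\begin{equation}\label{eq:lower}
 \pi^{-d}I_t(0)=\frac{2\log t}{\pi^dD}\int_{\R^l}\frac PQ\,dy+O(1),
\end{equation}
by \eqref{eq:mean} and \eqref{eq:log}. Together, \eqref{eq:upper} and
\eqref{eq:lower} show that the word sums are bounded when \eqref{eq:vanish}
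holds, and grow exactly logarithmically otherwise. Lemma~\ref{lem:idle} now
gives (c).
\end{proof}

The first consequence is \eqref{eq:aim}.

\begin{cor}[A system that detects $\pi$]\label{cor:pi}
There are $n\in\N$ and $B_k,C_k\in M_n(\Q)$, $1\le k\le4$, such that for
$A_k=B_k+\lambda C_k$ with $\lambda\in\R$,
\[
 \sm(A_1,\ldots,A_4,0)\text{ is $1$-attractive}
 \iff\sm(A_1,\ldots,A_4)\text{ is $1$-stable}
 \iff\lambda=\pi .
\]
For every $z$, the spectrum of $A(z)$ is independent of $\lambda$.
\end{cor}

\begin{proof}
Take $l=2$ and $Q=\frac1{36}(1+y_1^2)(1+y_2^2)(1+y_1^2+y_2^2)^2$, and define
$P$ by
\[
 \frac PQ=\frac1{(1+y_1^2)(1+y_2^2)}-\frac\lambda{(1+y_1^2+y_2^2)^2}.
\]
The pair is admissible, and its integral is $\pi^2-\lambda\pi$. Apply
Theorem~\ref{thm:main} with $\Delta=8$.
\end{proof}

\begin{cor}[All real periods occur]\label{cor:periods}
If the number of directions is allowed to increase, the number $\pi$ in
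Corollary~\ref{cor:pi} can be replaced by any quotient $\varpi_0/\varpi_1$ of
real periods with $\varpi_1\ne0$. An algorithm deciding $1$-attractivity, or
$1$-stability, for rational matrices and arbitrary $m,n$ would decide whether
two real periods, given by integrals, are equal.
\end{cor}

\begin{proof}
Take $P_0,P_1,Q$ from Lemma~\ref{lem:periods}, and apply
Theorem~\ref{thm:main} to $(P_0-\lambda P_1,Q)$. Condition \eqref{eq:vanish}
becomes $\varpi_0=\lambda\varpi_1$, which proves the first assertion.

For the second, write each of the two periods as a difference of volumes, as
recalled after Theorem~\ref{thm:VS}. Rearranging, taking products with unit
cubes and forming unions of disjoint translates reduces their equality to
$\vol(S_0)=\vol(S_1)$ for two compact semialgebraic sets. Applied to these
volumes with $\lambda=1$, the construction above computes rational matrices
for which either property holds exactly when the volumes agree.
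\end{proof}

The equation $\lambda=\pi$ is still polynomial if real constants are
permitted. By varying the denominator as well, we exclude such criteria and
even analytic ones. Recall that the subanalytic sets include all
semialgebraic sets, and all sets defined locally by finitely many
real-analytic equations and inequalities \cite{BierstoneMilman}.

\begin{cor}[No algebraic or analytic test]\label{cor:analytic}
There is $n_0$ such that, for all $n\ge n_0$ and $m\ge5$, the $1$-attractive
systems do not form a subanalytic subset of $M_n(\R)^m$ or of $M_n(\C)^m$. The
same is true of the $1$-stable systems for $n\ge n_0$ and $m\ge4$.
\end{cor}

\begin{proof}
For $(s,b)\in(0,1)^2$, put
$Q=\frac1{16}(y_1^2+y_2^2)(1+y_1^2)^2(b+y_1^2)$ and define $P$ by
\[
 \frac PQ=\frac{y_1^2}{y_1^2+y_2^2}
 \left(\frac{s(1-b)}{(1+y_1^2)(b+y_1^2)}-\frac1{(1+y_1^2)^2}\right).
\]
The first factor has integral $\pi\abs{y_1}$ with respect to $y_2$. The
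substitution $v=y_1^2$ then shows that the pair is admissible and that
\[
 \int_{\R^2}\frac PQ\,dy
 =\pi\int_0^\infty\left(\frac{s(1-b)}{(1+v)(b+v)}-\frac1{(1+v)^2}\right)dv
 =-\pi(s\log b+1).
\]
The coefficients of $P$ and $Q$ are polynomials in $(s,b)$. By
Theorem~\ref{thm:main}(a), so are the entries of the resulting matrices
$A_1,\ldots,A_4$. Let $n_0$ be their size. Adding zero blocks and further zero
matrices does not affect boundedness of the word sums. By
Lemma~\ref{lem:idle}, in each of the stated cases we obtain a polynomial map
from $\R^2$ to the space of systems, under which the preimage of the set in
question meets $(0,1)^2$ in the curve
\[
 \{(s,e^{-1/s}):0<s<1\}.
\]
If that set were subanalytic, then so would be this curve and its closure. The
{\L}ojasiewicz inequality \cite{BierstoneMilman} would give $c,N>0$ with
$e^{-1/s}\ge cs^N$ for $0<s<1$, which is false.
\end{proof}

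\section{Comparison with other boundary spaces}\label{sec:comparison}

Theorems~\ref{thm:BM} and~\ref{thm:growth} show that attractivity implies
stability at both ends of the $\ell^p$ scale. In between, an instability can
hide in a single slab.

\begin{ex}[Accumulation along a face]\label{ex:slab}
Let $m\ge2$ and
\[
 A_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
 A_2=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad A_k=0\quad(k\ge3).
\]
With $x_\alpha=(u_\alpha,v_\alpha)$, the recurrence reads
$u_\alpha=u_{\alpha-e_1}+v_{\alpha-e_2}$ and $v_\alpha=0$ for
$\alpha\in\N^m$. If $\alpha_2\ge2$, then
$u_\alpha=u_{(0,\alpha_2,\ldots,\alpha_m)}$. Every datum vanishing at infinity
thus gives Pringsheim convergence to zero, and the system is $p$-attractive
for all $p<\infty$.

Now prescribe the vector $(0,1)$ at the points $(i,0,1,\ldots,1)$,
$1\le i\le L$, and zero elsewhere. Then $\norm\xi_p=L^{1/p}$, whereas
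$u_{(L,1,\ldots,1)}=L$. The exponent in \eqref{eq:growth} is attained, and the
system is not $p$-stable for any $p>1$.
\end{ex}

\begin{cor}\label{cor:dichotomy}
Let $m\ge2$ and $1\le p\le\infty$. Then $p$-attractivity implies $p$-stability
for all FM systems in $m$ directions if and only if $p=1$ or $p=\infty$.
\end{cor}

\begin{proof}
Use Theorem~\ref{thm:BM} for $p=\infty$, Theorem~\ref{thm:growth} for $p=1$,
and Example~\ref{ex:slab} otherwise.
\end{proof}

Example~\ref{ex:slab} also shows that Lyapunov stability, which is a
hypothesis in the $c_0$ criterion \cite[Theorem~3.1]{BMboundary}, does not
follow from Pringsheim attractivity on $c_0$. Since its solutions copy the
boundary values into the interior, the exponential interior estimate of
\cite{BM} fails for every finite $p$ as well.

The systems of Theorem~\ref{thm:main} are consistent with
Theorem~\ref{thm:BM}. The determinant \eqref{eq:det} vanishes at $z=\one$, so
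none of them is $\infty$-attractive. Their impulse responses also do not all
decay as $\abs\alpha\to\infty$, because of the upper left entry of
\eqref{eq:power}. Our conclusions about attractivity are therefore specific to
Pringsheim convergence, while those about $1$-stability involve no mode of
convergence.

\section{Conclusion}
On the $\ell^p$ scale, in two or more directions, the implication of
\cite{BM} extends to summable data and no further. The accompanying spectral
test has no algebraic or analytic counterpart for summable data once there
are five directions and sufficiently many states. With arbitrarily many
directions, any decision procedure would have to recognize all equalities
between periods. We have not determined whether five directions for
attractivity and four for stability are the smallest possible, or whether an
oracle for equality of periods would suffice to decide these properties.

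\end{document}
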